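# Deciding When to Restore Sub-models in Smooth Convex Federated Learning: A Square-Root Law for Synchronous Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandwidth-constrained clients can train any level of a ladder of nested sub-models, but the server does not know which level the task needs. We determine the cost of this uncertainty up to absolute constants. We assume smooth convex losses, exact gradients, synchronous rounds with a common level, and a latency that at least doubles from each level to the next. Let $T_1,\dots,T_M$ be the worst-case times needed to match the best model of a prescribed, not too small, norm at each level. Matching the best of all levels takes time $\Theta\big((\sum_\ell T_\ell^2)^{1/2}\big)$, whereas every schedule fixed in advance needs $\Omega(\sum_\ell T_\ell)$. The upper bound is attained by **Shrink-and-Check**, which shrinks the weights before each short training interval and restores capacity when the loss falls behind a reference curve. Against the worst-case time of an oracle that knows the best level, the optimal competitive ratio is therefore $\Theta(\sqrt M)$, given the smoothness constant and either the accuracy or the optimal loss. It is $\Theta(M)$ for fixed-time restoration. For irreversible rules that are given no time budget, it is of the order of the ratio between the largest and smallest latency. The lower bounds hold in high dimension for randomized protocols with bounded queries, and they allow local steps.

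## 1. Introduction

In model-heterogeneous federated learning (MHFL), bandwidth-constrained clients (BCCs) train masked copies of a global model (Diao et al., 2021; Horváth et al., 2021). A small sub-model makes each round cheap, but it may be unable to reach the desired loss. Ma et al. (2026) address this with Gradual Model Restoration (GMR), which moves BCCs up a ladder of densities whenever a validation metric stalls. They identify the timing of restoration as critical and leave its trade-off with latency unquantified. They also test restoration at fixed times, which does worse on three of their four tasks.

The difficulty is that **a slowly falling loss does not reveal why it falls slowly.** If the sub-model lacks capacity, the server should restore it. If the problem is ill-conditioned, restoration only makes the remaining rounds more expensive. The safe remedy is to give each of the $M$ levels a full training budget, which multiplies the training time by $M$. We therefore ask: *can watching the loss beat this remedy in the worst case, and what is the best possible trigger?*

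We answer both questions for smooth convex losses. A level can be tested with only a $1/\sqrt M$ fraction of its budget, provided the weights are slightly shrunk first. A failed test rules the level out. A passed test makes progress that every larger level inherits.

**Contributions.** All results concern exact gradients and synchronous rounds in which BCCs share one level. The round latencies satisfy $c_{\ell+1}\ge2c_\ell$. Lower bounds assume high dimension, bounded queries, and two groups of BCCs with weight at least $1/4$ each.

- We give a trigger that climbs the ladder once and reaches a given attainable target in time $O(\|T\|_2)$, where $T_\ell$ is the budget for level $\ell$ alone (Theorem 5.4). Repeated passes remove the need to know the target, at a constant-factor cost (Theorem 5.5).
- We prove that every protocol needs $\Omega(\|T\|_2)$ and every fixed-time protocol needs $\Omega(\|T\|_1)$, provided each budget exceeds a small constant number of rounds (Theorem 5.6).
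- We characterize which slowdowns relative to an oracle can be achieved at all levels simultaneously (Theorem 5.7). The resulting optimal ratios are below.

| Restoration rule | Optimal competitive ratio |
|---|---|
| Uses the loss and may return to a lower level | $\Theta(\sqrt M)$ |
| Follows a schedule fixed in advance | $\Theta(M)$ |
| Uses the loss, never returns, and has no time budget | $\Theta(c_M/c_1)$, where $c_M/c_1\ge2^{M-1}$ |

## 2. Related Works

**Sub-model training and growth.** Zhou et al. (2023), Shulgin and Richtárik (2023) and Ma et al. (2026) analyze the error of training with given masks. Frozen FjORD (2026) trains nested widths in stages. Growth triggers and growth frequency are studied by Raghunathan et al. (2026) and Lillo and Cheney (2026). Optimal time complexities are known for asynchronous training of a model of fixed size (Tyurin, 2025; Maranjyan and Richtárik, 2025). We know of no earlier competitive guarantee for deciding when to enlarge a sub-model.

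**Selection under a computational budget.** The closest problem is that of Agarwal et al. (2012), who select among nested classes by dividing a budget over a grid of classes. Successive halving (Jamieson and Talwalkar, 2016) and grid-based restart schemes (Roulet and d'Aspremont, 2020) also have guarantees that add up the costs of the candidates. Carmon and Hinder (2024) study the price of unknown parameters in stochastic convex optimization. A square root appears in improving bandits (Blum and Ravichandran, 2025), but there it is a loss in reward, and the arms share no progress.

**Techniques.** Our shrinking step is a Frank–Wolfe combination with an inexact inner solve, related to conditional gradient sliding (Lan and Zhou, 2016). Ash and Adams (2020) shrink weights to improve warm starts in practice. Our search for the target follows level methods (Lemaréchal et al., 1995). The lower bounds use Nesterov's (2004) chain, split between clients as in Arjevani and Shamir (2015), with the flat regions of Woodworth and Srebro (2016).

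**Summary.** Dividing the budget adds the candidates' times. We show that, for nested smooth convex problems, the optimal cost is their Euclidean norm.

## 3. Preliminary: Training on a Density Ladder

Client $i$ has weight $p_i$ and loss $F_i:\mathbb R^N\to\mathbb R$, with $\sum_ip_i=1$. The objective is $F=\sum_ip_iF_i$, and $F^*=\inf F$ is finite. Each $F_i$ is convex and $L$-smooth, and $L$ is known. The client losses need not be similar.

**Sub-model representation.** Nested masks $m_1\le\dots\le m_M=\mathbf 1$ define coordinate subspaces $V_1\subset\dots\subset V_M=\mathbb R^N$. The coordinates added at level $\ell$ form *increment* $\ell$.

**Rounds and protocols.** In each round the server chooses a level $\ell$ and pays the latency $c_\ell$. Each client may make adaptive calls that return $F_i(w)$ and $m_\ell\odot\nabla F_i(w)$ at points $w\in V_\ell$. All information may be shared when the round ends. Our algorithms use one call per client per round.

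A protocol is *monotone* if its level never decreases. It is *fixed-time* if its sequence of levels is independent of the answers to the calls.

**Candidates and budgets.** Fix an accuracy $\varepsilon>0$, a nonempty set $S$ of levels, and radii $R_\ell>0$ for $\ell\in S$. Define
$$
U=\bigcup_{\ell\in S}\{u\in V_\ell:\|u\|\le R_\ell\},\qquad
T_\ell=c_\ell\Big\lceil R_\ell\sqrt{L/\varepsilon}\,\Big\rceil .
$$
The goal is a model $\hat w$ with $F(\hat w)\le\min_UF+\varepsilon$. It need not belong to $U$. Norms of $T$ are taken over $S$.

**Training at one level.** Let $\mathrm{AGD}_\ell(y_0,n)$ be the result of $n$ rounds of accelerated gradient descent on $V_\ell$, started at $y_0\in V_\ell$. This point $y$ satisfies (Appendix A)
$$
F(y)\le F(u)+\frac{2L\|u-y_0\|^2}{n^2}\qquad\text{for all }u\in V_\ell. \tag{1}
$$
Thus $O(T_\ell)$ time suffices for level $\ell$ alone.

**Overhead against an oracle.** When no radii are given, let $R_\ell^*$ be the least norm of a point $u\in V_\ell$ with $F(u)\le F^*+\varepsilon/2$, or $\infty$ if there is none. The oracle time of level $\ell$ is
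$$
T_\ell^*=c_\ell\max\{1,\,R_\ell^*\sqrt{L/\varepsilon}\}.
$$
A protocol has *overhead* $r=(r_1,\dots,r_M)$ if the following holds on every instance, in every dimension. At each time $t\ge\min_\ell r_\ell T_\ell^*$, its current model has loss at most $F^*+\varepsilon$ with probability at least $2/3$. If all $r_\ell$ are equal, their common value is the *competitive ratio*.

## 4. Shrink-and-Check

### 4.1 A short test of capacity

**Why shrink?** Suppose some $u\in V_\ell$ of norm at most $R_\ell$ reaches the target loss. The current model $w$ was trained at cheaper levels and may be very far from $u$. However, the shrunken model $(1-\theta)w$ is within $\theta R_\ell$ of $(1-\theta)w+\theta u$, wherever $w$ lies.

By convexity, the latter point closes a fraction $\theta$ of the gap to the target. By (1), approaching it incurs an error proportional to $\theta^2$. For small $\theta$, a short run must therefore make visible progress.

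**When to restore.** The server counts the time $s$ spent in accepted training intervals. It requires the gap to the target to follow a curve proportional to $1/s$. A level that contains a suitable $u$ always keeps up with this curve, so any level that falls behind can be abandoned.

### 4.2 Workflow

**Algorithm 1: One pass of Shrink-and-Check**

*Input:* levels $S$, radii $R_\ell$, accuracy $\varepsilon$, target loss $\tau$.

1. Set $H=\|T\|_2$, $n_\ell=\lceil T_\ell^2/(c_\ell H)\rceil$ and $h_\ell=c_\ell n_\ell$.
2. Initialize $w=0$, $s=0$ and $\ell=\min S$.
3. While $s<8H$:
   - **Shrink.** Set $s'=s+h_\ell$ and $\theta=1-(s/s')^2$.
   - **Train.** Compute $y=\mathrm{AGD}_\ell((1-\theta)w,n_\ell)$. Use one more round to evaluate $F(y)$.
   - **Check.** If $F(y)\le\tau+8\varepsilon H/s'$, accept: set $w=y$ and $s=s'$.
   - **Restore.** Otherwise discard $y$ and move to the next level of $S$. If there is none, report failure.
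4. Return $w$.

When all $M$ budgets are equal, each interval lasts about $1/\sqrt M$ of that budget.

## 5. Convergence Analysis

**Assumption 5.1** (*Losses*). Every $F_i$ is convex and $L$-smooth, and calls are exact.

**Assumption 5.2** (*Latencies*). We have $c_{\ell+1}\ge2c_\ell>0$. In particular, $\sum_{\ell'\le\ell}c_{\ell'}\le2c_\ell$.

The ladder $0.05,0.1,0.2,0.5,1$ of Ma et al. satisfies this when latency is proportional to density.

**Assumption 5.3** (*Lower bounds only*). There are two disjoint groups of clients, each of total weight at least $1/4$. Protocols may be randomized. Up to time $t$, a protocol makes at most $Q$ calls, and its queries and output have norm at most $B$. The bounds $Q$ and $B$ may depend on $t$, the problem parameters and a bound on $\max_i\|\nabla F_i(0)\|$, but not on the dimension. The increments have sufficiently large dimension in terms of these quantities.

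The lower bounds remain valid if all clients outside the two groups use the full model for free.

**Proof sketch.** For the upper bound, accepted intervals all advance one counter, and each level is rejected at most once. Both kinds of interval take total time $O(\|T\|_2)$.

For the lower bound, we hide a chain in each increment. One chain leads to the optimum, and the others end in walls. Since the gains from these decoys add up, they must share one error allowance. A decoy with share $\gamma_\ell$ takes time of order $T_\ell\sqrt{\gamma_\ell}$ to expose. The maximum of $\sum_\ell T_\ell\sqrt{\gamma_\ell}$ subject to $\sum_\ell\gamma_\ell=1$ is $\|T\|_2$.

**Theorem 5.4** (*One pass*). Under Assumptions 5.1–5.2, Algorithm 1 is monotone and stops within time $24\|T\|_2$. Any model it returns has loss at most $\tau+\varepsilon$. If some $\ell\in S$ contains a point $u\in V_\ell$ with $\|u\|\le R_\ell$ and $F(u)\le\tau$, then the algorithm returns a model and never goes above level $\ell$.

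**Theorem 5.5** (*Unknown target*). Under Assumptions 5.1–5.2, a deterministic protocol that is given only $L$, $\varepsilon$, the latencies and the radii finds, within time $720\|T\|_2$, a model with
$$
F(\hat w)\le\min_{u\in U}F(u)+\varepsilon .
$$

**Interpretation.** The trigger never restores beyond a level that suffices. When the target is unknown, the protocol climbs the ladder several times, with geometrically increasing cost. The proofs are in Appendix B.

**Theorem 5.6** (*Lower bounds*). Let Assumptions 5.1–5.3 hold, and let $R_\ell\ge8\sqrt{\varepsilon/L}$ for all $\ell\in S$.

(a) For every protocol that stops by time $\|T\|_2/216$, there is an instance with $\min_UF=F^*=0$ on which $F(\hat w)>\varepsilon$ with probability at least $2/3$.

(b) The same holds for every fixed-time protocol that stops by time $\|T\|_1/144$.

Conversely, a monotone fixed-time protocol achieves $F(\hat w)\le\min_UF+\varepsilon$ in time $3\|T\|_1$.

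**Interpretation.** The minimax time is $\Theta(\|T\|_2)$. Knowing $F^*$, taking local steps and revisiting levels do not improve its order. The case $S=\{\ell\}$ shows that no schedule beats $T_\ell$ in the worst case, even when the level is known. This justifies our oracle benchmark. The proof is in Appendix C.

**Theorem 5.7** (*Achievable overheads*). Let Assumptions 5.1–5.2 hold, together with Assumption 5.3 for the necessary conditions. Write $1/r$ for the vector of reciprocals.

(a) If $\|1/r\|_2\le1$, a deterministic protocol has overhead $12000\,r$. Besides $L$ and the latencies, it needs either $\varepsilon$ or $F^*$. Given $F^*$, it achieves this for all $\varepsilon>0$ simultaneously.

(b) Every protocol with overhead $r$ satisfies $\|1/r\|_2\le216$, even if it is given both $\varepsilon$ and $F^*$.

(c) If $\|1/r\|_1\le1$, a fixed-time protocol has overhead $36r$. Every fixed-time protocol with overhead $r$ satisfies $\|1/r\|_1\le144$.

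(d) For $M\ge2$, every monotone protocol has competitive ratio at least $c_M/(24c_1)$, even if it is given $\varepsilon$ and $F^*$. Training the full model throughout has ratio $3c_M/c_1$.

**Interpretation.** Equal overheads give the table in Section 1. The choice $r_\ell\asymp\sqrt\ell\,\log(\ell+1)$ makes the overhead depend only on the level actually needed, however long the ladder is.

Part (d) applies to any irreversible patience rule run in our round model. With no time budget, such a rule has no better worst-case order than always using the full model. Theorems 5.4 and 5.7(a) give two remedies: tie the trigger to a budget, or allow new passes. The proof is in Appendix D.

**Remark 5.8** (*Masks that are not nested*). Suppose clients keep the last accepted model $w$, and a round of cost $c_\ell$ can evaluate them on $(1-\theta)w+V_\ell$. Then the proof of Theorem 5.4 applies to arbitrary masks and latencies, in any order. It gives time $20\|T\|_2+2\sum_\ell c_\ell$. In this variant, $M$ is not limited to the logarithm of the latency range.

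## 6. Conclusion

For smooth convex losses in synchronous rounds, not knowing the right density costs the Euclidean norm of the single-level budgets. A loss-based trigger attains this cost. Fixed-time restoration pays their sum.

Our benchmark is a worst-case time for a given level and model norm. It is not the realized time of the best schedule on an individual instance. We do not treat gradient noise, nonconvex losses, or protocols in which different BCCs explore different levels on separate clocks. We report no experiments, and the constants are not optimized.

## Appendix A. The Single-Level Solver

We recall the standard proof of (1), because we need it for comparators that are not minimizers.

Let $\alpha_1=1$, and define $\alpha_k\in(0,1)$ by $(1-\alpha_k)/\alpha_k^2=1/\alpha_{k-1}^2$. Then $1/\alpha_k\ge1/\alpha_{k-1}+1/2$, so $\alpha_n\le2/(n+1)$. Starting from $z_0=y_0$, set
$$
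x_k=(1-\alpha_k)y_{k-1}+\alpha_kz_{k-1},\qquad
z_k=z_{k-1}-\frac{m_\ell\odot\nabla F(x_k)}{\alpha_kL},\qquad
y_k=(1-\alpha_k)y_{k-1}+\alpha_kz_k .
$$
For every $u\in V_\ell$, smoothness and convexity on $V_\ell$ give
$$
F(y_k)-F(u)\le(1-\alpha_k)\big(F(y_{k-1})-F(u)\big)
+\frac{L\alpha_k^2}{2}\big(\|z_{k-1}-u\|^2-\|z_k-u\|^2\big).
$$
Divide by $\alpha_k^2$ and sum over $k$. This yields $F(y_n)-F(u)\le L\alpha_n^2\|y_0-u\|^2/2$, which implies (1). ∎

## Appendix B. Upper Bounds

### B.1 Proof of Theorem 5.4

**Step 1: Running time.** Since $T_\ell\le H$ and $T_\ell/c_\ell$ is an integer,
$$
T_\ell^2/H\le h_\ell\le\min\{T_\ell,\ T_\ell^2/H+c_\ell\}. \tag{2}
$$
The counter is below $8H$ before the last accepted interval, and $h_\ell\le H$. Accepted intervals therefore have total length at most $9H$.

Each level is rejected at most once. Rejected intervals therefore have total length at most
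$$
\sum_{\ell\in S}h_\ell\le H+2c_{\max S}\le3H.
$$
The evaluation rounds at most double these lengths. The total time is at most $24H$.

**Step 2: Accuracy.** Whenever $s>0$, the acceptance rule gives
$$
F(w)-\tau\le8\varepsilon H/s. \tag{3}
$$
A returned model has $s\ge8H$, so its loss is at most $\tau+\varepsilon$.

**Step 3: A sufficient level is never rejected.** Let $\ell$ and $u$ be as in the theorem, and consider an interval at level $\ell$. The model $w$ lies in $V_\ell$, because all earlier levels were at most $\ell$. Apply (1) with comparator $(1-\theta)w+\theta u$. By convexity,
$$
F(y)-\tau\le(1-\theta)\big(F(w)-\tau\big)+\frac{2L\theta^2R_\ell^2}{n_\ell^2}.
$$
The first term is at most $8\varepsilon Hs/s'^2$. This follows from (3) if $s>0$, and from $\theta=1$ if $s=0$.

For the second term, use $LR_\ell^2\le\varepsilon T_\ell^2/c_\ell^2$, the bound (2), and $\theta=h_\ell(s+s')/s'^2\le2h_\ell/s'$. These give
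$$
\frac{2L\theta^2R_\ell^2}{n_\ell^2}
\le\frac{2\varepsilon\theta^2T_\ell^2}{h_\ell^2}
\le\frac{2\varepsilon\theta^2H}{h_\ell}
\le\frac{8\varepsilon Hh_\ell}{s'^2}.
$$
Hence $F(y)-\tau\le8\varepsilon H(s+h_\ell)/s'^2=8\varepsilon H/s'$, and the interval is accepted. The algorithm never leaves level $\ell$, so it cannot report failure. ∎

### B.2 Proof of Theorem 5.5

Let $f_U=\min_UF$, attained at a candidate of level $\ell^*$. Let $v$ denote the smallest loss evaluated so far. The protocol outputs the model that attains $v$.

**Step 1: The protocol.** Compute and evaluate $\mathrm{AGD}_{\max S}(0,1)$. This takes time at most $2\|T\|_2$. By (1), from then on
$$
v\le f_U+2LR_{\ell^*}^2. \tag{4}
$$
Set $W=2L\max_{\ell\in S}R_\ell^2$. While $W>\varepsilon$, run Algorithm 1 with the original radii and with
$$
\text{levels }S_W=\{\ell\in S:4LR_\ell^2\ge W\},\qquad
\text{accuracy }W/4,\qquad
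\text{target }v-W/2 .
$$
After each pass, update $v$ and replace $W$ by $3W/4$.

**Step 2: The invariant $v\le f_U+W$.** It holds initially by (4). Consider one pass.

- If $v-f_U<W/2$, the invariant already holds for $3W/4$.
- Otherwise the target is at least $f_U$, and (4) shows that $\ell^*\in S_W$. By Theorem 5.4, the pass returns a model of loss at most $v-W/4\le f_U+3W/4$.

At termination, $v\le f_U+\varepsilon$.

**Step 3: Running time.** For $\ell\in S_W$ we have $R_\ell\sqrt{4L/W}\ge1$. Its budget in the pass is therefore at most $4T_\ell\sqrt{\varepsilon/W}$. The pass takes time at most $96\|T\|_2\sqrt{\varepsilon/W}$.

For any sequence of values $W>\varepsilon$ in which each is at most $3/4$ of the previous one,
$$
\sum_W\sqrt{\varepsilon/W}\le\big(1-\sqrt{3/4}\big)^{-1}<7.47. \tag{5}
$$
The total time is at most $(2+96\cdot7.47)\|T\|_2<720\|T\|_2$. ∎

## Appendix C. Lower Bounds

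### C.1 The hard instances

Choose a nonempty set $P$ of levels, integers $k_\ell\ge1$, and weights $\gamma_\ell>0$ with $\sum_{\ell\in P}\gamma_\ell\le1$. Set
$$
b_\ell=8\sqrt{\frac{\varepsilon k_\ell}{\gamma_\ell L}},
$$
and choose $\eta>0$ with $\eta\sum_{\ell\in P}k_\ell/b_\ell\le1/4$.

Inside increment $\ell$, reserve $k_\ell$ disjoint sets of $D$ coordinates. Let $e_{\ell,j}$ be supported on the $j$-th set, with independent uniform entries $\pm D^{-1/2}$. These *hidden vectors* are independent and orthonormal. Write $x_{\ell,j}=\langle e_{\ell,j},w\rangle$, and put $x_{\ell,k_\ell+1}=0$.

Define a *source* and, for $1\le j\le k_\ell$, the *links* of chain $\ell$:
$$
\phi_0(w)=4\varepsilon\Big(1-\sum_{\ell\in P}\frac{x_{\ell,1}}{b_\ell}\Big)_+^2,\qquad
\phi_{\ell,j}(w)=\frac L{16}\big(x_{\ell,j}-x_{\ell,j+1}-\eta\big)_+^2 .
$$
We call the last link $\phi_{\ell,k_\ell}$ the *wall* of chain $\ell$. For $O\subseteq P$, let $F^O$ be the sum of the source and all links, omitting the walls of the chains in $O$.

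Assign the source and the even-numbered links to one group from Assumption 5.3. Assign the odd-numbered links to the other group. A client's loss is the sum of its group's terms divided by the group's weight. All remaining clients have zero loss. The global objective is then $F^O$.

**Lemma C.1.**

(i) Every client loss is convex and $L$-smooth, with gradient norm at most $4\sqrt{\varepsilon L}$ at the origin.

(ii) For $\ell\in O$, the function $F^O$ attains its minimum $0$ at a point of $V_\ell$ of norm $8k_\ell\sqrt{\varepsilon/(\gamma_\ell L)}$.

(iii) $F^\emptyset(w)>\varepsilon$ for all $w$.

*Proof.* (i) All terms are convex. Each link is $L/4$-smooth. The source has smoothness constant $8\varepsilon\sum_\ell b_\ell^{-2}\le L/8$. The terms of one group act on disjoint coordinates, so their sum is $L/4$-smooth. Dividing by the group's weight multiplies this constant by at most $4$. At the origin only the source has a nonzero gradient, of norm $8\varepsilon(\sum_\ell b_\ell^{-2})^{1/2}\le\sqrt{\varepsilon L}$.

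(ii) All terms are nonnegative, and all terms of $F^O$ vanish at $b_\ell\sum_je_{\ell,j}$.

(iii) Put $a_\ell=(x_{\ell,1}-k_\ell\eta)_+/b_\ell$ and $a=\sum_\ell a_\ell$. Telescoping along chain $\ell$ and applying Cauchy–Schwarz gives
$$
\sum_j\phi_{\ell,j}\ge\frac{Lb_\ell^2a_\ell^2}{16k_\ell}=\frac{4\varepsilon a_\ell^2}{\gamma_\ell}.
$$
Moreover, $\sum_\ell a_\ell^2/\gamma_\ell\ge a^2$ and $\sum_\ell x_{\ell,1}/b_\ell\le a+1/4$. Therefore
$$
F^\emptyset(w)\ge4\varepsilon\big((3/4-a)_+^2+a^2\big)\ge9\varepsilon/8 .\qquad∎
$$

### C.2 A round reveals one vector per chain

Let $K_\ell$ be the number of rounds at level at least $\ell$ completed by time $t$. Assumption 5.2 implies
$$
\sum_\ell c_\ell K_\ell\le2t. \tag{6}
$$

**Lemma C.2.** Fix $O\subseteq P$ and run a protocol on $F^O$ until time $t$. If $D$ is large enough, the following holds with probability at least $0.99$. For every $\ell\in P$ with $K_\ell<k_\ell$, all queries and the output satisfy $|x_{\ell,k_\ell}|<\eta$.

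*Proof.* Define a *truncated run* with the same hidden vectors and the same random choices of the protocol. In the $k$-th round at level at least $\ell$, it answers calls after deleting the links $\phi_{\ell,j}$ with $j\ge k$. It aborts if the protocol would violate the bounds $Q$ or $B$. Answers in rounds below level $\ell$ do not depend on the hidden vectors of chain $\ell$.

Call a hidden vector *unseen* at a query if neither the answers in earlier rounds nor the querying client's truncated masked loss involve it. Call it unseen at the output if no answer involved it.

Before the $k$-th round at level at least $\ell$, only $e_{\ell,1},\dots,e_{\ell,k-1}$ have been involved from chain $\ell$. During that round, $e_{\ell,k}$ is involved only through link $k-1$, where link $0$ means the source. That link belongs to the group that does not hold link $k$. Consequently, every deleted link of a client involves only vectors that are unseen at that client's queries.

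Whether a vector $e$ is unseen at a given query, and the query $w$ itself when it is, are determined by the other hidden vectors and the protocol's randomness. Conditionally on these,
$$
\mathbb E\langle e,w\rangle^2\le B^2/D.
$$
Sum $\langle e,w\rangle^2$ over all queries, the output, and the vectors unseen at each of them. The expectation of this sum is at most $(Q+1)B^2\sum_\ell k_\ell/D$. For large $D$, Markov's inequality makes the sum smaller than $\eta^2/4$ with probability at least $0.99$.

On this event, each deleted link vanishes in a neighborhood of each query made by a client that holds it. By induction over the calls, the truncated and true runs coincide, and no abort occurs. If $K_\ell<k_\ell$, then $e_{\ell,k_\ell}$ is unseen throughout, which proves the claim. ∎

A wall vanishes in a neighborhood of any point with $|x_{\ell,k_\ell}|<\eta$. Together with Lemma C.1(iii), this gives two consequences. Each holds on the event of Lemma C.2 for the run in question.

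- **(C1)** In a run on $F^O$, if $K_\ell<k_\ell$ for all $\ell\in O$, then $F^O(\hat w)=F^\emptyset(\hat w)>\varepsilon$.
- **(C2)** In a run on $F^\emptyset$, if $K_\ell<k_\ell$, then the run on $F^{\{\ell\}}$ is identical and its output has loss greater than $\varepsilon$.

### C.3 Proof of Theorem 5.6

Put $\nu_\ell=R_\ell\sqrt{L/\varepsilon}/8\ge1$, so that $T_\ell\le9c_\ell\nu_\ell$. By Lemma C.1(ii), $F^{\{\ell\}}$ has a zero in $U$ whenever $\ell\in S$ and $k_\ell\le\nu_\ell\sqrt{\gamma_\ell}$.

**Step 1: Choosing the chains for (a).** Let $Y=(\sum_{\ell\in S}c_\ell^2\nu_\ell^2)^{1/2}$. For a choice of chains, write $Z=\sum_{\ell\in P}c_\ell k_\ell$. We compare two choices.

- Take $\gamma_\ell=c_\ell^2\nu_\ell^2/Y^2$ and $k_\ell=\lfloor\nu_\ell\sqrt{\gamma_\ell}\rfloor$, keeping the levels with $k_\ell\ge1$. Then $Z\ge Y-2c_{\max S}$.
- Take only level $\max S$, with $\gamma=1$ and $k=1$. Then $Z=c_{\max S}$.

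The better choice has $Z\ge Y/3\ge\|T\|_2/27$.

**Step 2: Hiding the open chain.** Let $K_\ell$ refer to the run on $F^\emptyset$. Independently, draw $\ell^*\in P$ with probability $c_\ell k_\ell/Z$. By (C2), Markov's inequality and (6), the probability of success on $F^{\{\ell^*\}}$ is at most
$$
0.01+\sum_{\ell\in P}\frac{c_\ell k_\ell}{Z}\Pr(K_\ell\ge k_\ell)
\le0.01+\frac{2t}{Z}. \tag{7}
$$
For $t\le\|T\|_2/216$, this is at most $0.26$. Some fixed choice of $\ell^*$ and of the hidden vectors therefore has failure probability at least $2/3$. This proves (a).

**Step 3: Fixed-time protocols.** For each $\ell\in S$, use a separate instance with $P=O=\{\ell\}$, $\gamma_\ell=1$ and $k_\ell=\lfloor\nu_\ell\rfloor\ge\nu_\ell/2$. Then
$$
Z=\sum_{\ell\in S}c_\ell k_\ell\ge\|T\|_1/18.
$$
The law of $(K_1,\dots,K_M)$ is the same on all these instances. Draw the instance with probability $c_\ell k_\ell/Z$. By (C1), the bound (7) holds again, and it is at most $0.26$ for $t\le\|T\|_1/144$. This proves (b).

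**Step 4: The fixed-time upper bound.** For each $\ell\in S$ in increasing order, compute and evaluate $\mathrm{AGD}_\ell(0,2T_\ell/c_\ell)$. Return the best result. By (1), its loss is at most $\min_UF+\varepsilon$, and the time is at most $3\|T\|_1$. ∎

## Appendix D. Proof of Theorem 5.7

Write $\tilde c_\ell=r_\ell c_\ell$ and $S(A)=\{\ell:\tilde c_\ell\le A\}$. The protocols for (a) and (c) run in phases $A=c_1,2c_1,4c_1,\dots$ and always hold the best evaluated model. Runs with an empty set of levels are skipped. In both parts, the hypothesis implies $r_\ell\ge1$.

Let $A^*=\min_\ell r_\ell T_\ell^*$, so that $A^*\ge c_1$. The values of $A$ up to and including the first one with $A\ge A^*$ sum to at most $4A^*$. For that $A$, there is a *witness* $u\in V_\ell$, for some $\ell\in S(A)$, with
$$
F(u)\le F^*+\varepsilon/2,\qquad
\|u\|\le(A/\tilde c_\ell)\sqrt{\varepsilon/L}. \tag{8}
$$

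### D.1 Part (a) when $\varepsilon$ is given

In phase $A$, apply Theorem 5.5 with levels $S(A)$, radii $(A/\tilde c_\ell)\sqrt{\varepsilon/L}$ and accuracy $\varepsilon/2$. The budgets satisfy $T_\ell\le3A/r_\ell$, so the phase takes time at most $2160A$. When (8) holds, it reaches loss $F^*+\varepsilon$. The total time is at most $8640A^*$.

### D.2 Part (a) when $F^*$ is given

**The protocol.** Phase $A$ is cut off after time $3000A$. It first computes and evaluates $\mathrm{AGD}_{\max S(A)}(0,1)$, at cost at most $2A$. It then repeats the following step.

Let $W$ be the best loss so far minus $F^*$, and stop if $W=0$. For $A'=c_1,2c_1,\dots$, run Algorithm 1 with
$$
\text{levels }S(A'),\qquad
\text{radii }\frac{A'}{\tilde c_\ell}\sqrt{\frac W{4L}},\qquad
\text{accuracy }\frac W4,\qquad
\text{target }F^*+\frac W2,
$$
until a pass returns a model. That model has gap at most $3W/4$. Each pass has budgets $T_\ell\le2A'/r_\ell$, so it takes time at most $48A'$. The protocol does not use $\varepsilon$.

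**Analysis.** Fix any $\varepsilon$ and a phase with a witness $u\in V_\ell$. After the initial step, (1) and (8) give
$$
W\le\varepsilon/2+2\varepsilon(A/\tilde c_\ell)^2\le4\varepsilon(A/\tilde c_\ell)^2 .
$$
Hence $2A\sqrt{\varepsilon/W}\ge\tilde c_\ell$.

While $W>\varepsilon$, the witness meets the target. It is also a candidate as soon as $A'\ge2A\sqrt{\varepsilon/W}$. By Theorem 5.4, a pass succeeds no later than the first such $A'$. The values of $A'$ tried sum to at most $8A\sqrt{\varepsilon/W}$, so the step takes time at most $384A\sqrt{\varepsilon/W}$.

By (5), the gap falls to $\varepsilon$ within time $(2+384\cdot7.47)A<3000A$, before the cutoff. The total time is at most $12000A^*$.

### D.3 Parts (b) and (c)

Suppose a protocol has overhead $r$. Take $t\ge8\max_\ell\tilde c_\ell$, let $S$ contain all levels, and set $R_\ell=(t/\tilde c_\ell)\sqrt{\varepsilon/L}$. Then $T_\ell\ge t/r_\ell$.

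Every instance with a minimizer in $U$ has $\min_\ell r_\ell T_\ell^*\le t$. On it, the protocol succeeds at time $t$ with probability at least $2/3$. Theorem 5.6(a) therefore forces
$$
t>\|T\|_2/216\ge t\,\|1/r\|_2/216,
$$
which proves (b). For a fixed-time protocol, Theorem 5.6(b) gives $\|1/r\|_1\le144$ in the same way.

For sufficiency in (c), use the phases of Appendix D.1 with the fixed-time protocol from Theorem 5.6. Phase $A$ takes time at most $9A$, and its sequence of levels does not depend on the answers. The total time is at most $36A^*$.

### D.4 Part (d)

Suppose a monotone protocol has competitive ratio $\varrho$, and put $k=\lceil24\varrho c_M/c_1\rceil$. Build two instances from Appendix C.1, using the same $\eta$ and the same hidden vectors in chain $1$.

- **Instance I** has $P=O=\{1\}$, with $k_1=k$ and $\gamma_1=1/2$. Lemma C.1(ii) gives $T_1^*\le12c_1k$.
- **Instance II** has $P=O=\{1,M\}$, with the same first chain, $k_M=1$ and $\gamma_M=1/2$. Lemma C.1(ii) gives $T_M^*\le12c_M$.

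The client losses of the two instances agree on $V_{M-1}$. The two runs are therefore identical until the first round at level $M$.

By time $t_0=12\varrho c_M$, at most $k/2$ rounds can be completed. On Instance II, the protocol must succeed at $t_0$ with probability at least $2/3$. By (C1), it completes a level-$M$ round by $t_0$ with probability at least $0.65$. The same is then true on Instance I.

On Instance I, the protocol must succeed at time $12\varrho c_1k$. By (C1), it completes at least $k$ rounds by then with probability at least $0.65$.

Both events occur together with positive probability. In that case, monotonicity implies that at least $k/2$ of these rounds are at level $M$. Hence $c_Mk/2\le12\varrho c_1k$, which gives $\varrho\ge c_M/(24c_1)$.

Finally, consider running $\mathrm{AGD}_M$ from the origin. For any level $\ell$ with $T_\ell^*<\infty$, inequality (1) gives loss at most $F^*+\varepsilon$ after every $n\ge2T_\ell^*/c_\ell$ rounds. This many rounds are complete by time $3c_MT_\ell^*/c_\ell\le3(c_M/c_1)T_\ell^*$. ∎
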